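\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage{parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\NUTS}{\mathrm{NUTS}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\hP}{\widehat{\mathbb P}}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\hH}{\widehat H}
\newcommand{\hw}{\hat\omega}
\newcommand{\hO}{\widehat\Omega}
\newcommand{\sC}{\mathsf C}
\newcommand{\sS}{\mathsf S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}

\title{Ballistic Mixing of the No-U-Turn Sampler\\ and the Trace-Class Threshold}
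\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a phase transition for the No-U-Turn Sampler (NUTS) on $d$-dimensional perturbations of Gaussian measures whose condition number $\kappa$ diverges with $d$. The sampler uses leapfrog steps of order $\kappa^{-1/2}d^{-1/4}$, no preconditioning, and any depth cap that permits orbits of unit duration. Suppose the Gaussian has standard deviations $j^{-\alpha}$ with $\alpha>1/2$, or is the one-dimensional lattice free field. Let the perturbing potential be nonnegative and dissipative with Lipschitz gradient, uniformly in $d$; it need not be convex. Then NUTS mixes from a warm start in a number of transitions independent of $d$. For $\alpha>2/3$ and for the lattice, at all but an arbitrarily small fraction of step sizes, these transitions use $O(\kappa^{1/2}d^{1/4})$ gradient evaluations with probability close to one, however large the cap. This is the ballistic rate of tuned Hamiltonian Monte Carlo. For $\alpha<1/2$ and for lattices of dimension two or more, with a bounded Lipschitz perturbation or none, NUTS is diffusive: at all but an arbitrarily small fraction of step sizes, some warm start requires order $\kappa$ transitions and $\kappa d^{1/4}$ gradient evaluations. The phases meet where the limiting covariance ceases to be trace class.
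\end{abstract}

\section{Introduction}

A centered Gaussian measure with standard deviations $1/\omega_1\geq1/\omega_2\geq\cdots$ along orthonormal directions lives on the Hilbert space $\ell^2$ precisely when its covariance is trace class,
\begin{equation}\label{eq:trace}
\sum\nolimits_j\omega_j^{-2}\ <\ \infty\;.
\end{equation}
In that case the norm of a sample from its $d$-dimensional truncation is carried by a few wide directions and stays random as $d\to\infty$. If \eqref{eq:trace} fails, the many narrow directions take over and the sample concentrates near a sphere. We show that, for standard spectra, this change of geometry also separates ballistic from diffusive mixing of the No-U-Turn Sampler (NUTS).

NUTS \cite{HG} is a version of Hamiltonian Monte Carlo (HMC) that chooses its own path length. On a target with condition number $\kappa$, much depends on this choice. Paths adapted to the narrowest direction cross the widest one by a random walk, at a cost proportional to $\kappa$. Paths adapted to the widest direction cross it in one sweep, at a cost proportional to $\kappa^{1/2}$. This diffusive-to-ballistic speed-up is known for HMC with randomized path lengths of a suitable scale supplied by the user \cite{KP,AGS,EL,MSWW,BR26}. For Gaussians, the resulting cost is $\kappa^{1/2}d^{1/4}$ gradient evaluations up to logarithmic factors \cite{AGS}. Bou-Rabee and Oberd\"orster \cite[Problems 5 and 7]{BO} asked under what conditions NUTS finds the speed-up by itself, and how its U-turn criterion responds to anisotropy.

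The existing analyses rest on concentration of measure. In \cite{BO}, NUTS is shown to cost $d^{1/4}$ up to logarithms on the canonical Gaussian at non-resonant step sizes, because nearly all orbits end at the same depth. Gruffaz et al.\ \cite{GKGDT} treat biased progressive index selection in the Gaussian setting. Oberd\"orster \cite{O}, in the work closest to ours, proves concentration of the U-turn statistic for general Gaussians. For Gaussians with two scales, he finds one phase in which NUTS accelerates and another in which it fails to do so at certain step sizes. Balasubramanian \cite{B} treats strongly log-concave targets under a separation condition on the mean U-turn statistic, which again forces a common depth. His general bound on the number of transitions grows polynomially with $\kappa$.

We consider targets that come from discretizing a random function, such as path measures and Bayesian posteriors with Gaussian priors. They have an unbounded range of scales and need not be log-concave. Under \eqref{eq:trace}, the U-turn statistic of a long orbit has fluctuations comparable to its mean, so concentration cannot tell where the orbit ends. We prove that NUTS nevertheless passes through all the short scales without stopping and mixes in a bounded number of transitions. On the other side of the threshold, at most step sizes, it stops at the shortest scale.

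\subsection{The No-U-Turn Sampler}

Let $\mu(dx)\propto e^{-U(x)}dx$ on $\mathbb R^d$, let $\gamma$ be the canonical Gaussian measure, and put $H(x,v)=U(x)+|v|^2/2$. Write $\Phi_h$ for one leapfrog step of size $h$. It preserves volume and is reversed by flipping the velocity. For $z=(x,v)$ and $n\in\mathbb Z$, set $z(n)=(x(n),v(n))=\Phi_h^n(z)$. Subscripts on $x$ and $v$ denote coordinates. We use the version of NUTS studied in \cite{BO}.

\paragraph{U-turn property.} An \emph{index orbit} is a set $I=\{a,\dots,b\}\subset\mathbb Z$ whose size is a power of two. It has the \emph{U-turn property} if one of the two \emph{U-turn statistics}
\begin{equation}\label{eq:uturn}
v(a)\cdot\bigl(x(b)-x(a)\bigr)\;,\qquad v(b)\cdot\bigl(x(b)-x(a)\bigr)
\end{equation}
is negative. The \emph{sub-orbits} of $I$ are $I$ itself and all sets obtained from it by repeated halving.

\paragraph{Orbit selection.} Let $I_0=\{0\}$, and obtain $I_{k+1}$ from $I_k$ by attaching $2^k$ indices on the left or on the right according to a fair coin. Run through $k=0,1,\dots$. If a sub-orbit of the attached half has the U-turn property, select $I=I_k$. Otherwise, select $I=I_{k+1}$ if this orbit has the U-turn property or $k+1=k_{\max}$, and continue if not. The sequence $(I_k)$ is defined for all $k$ and is independent of $z$. Let $\cN_k$ be the event that no sub-orbit of $I_k$ has the U-turn property. Then
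\begin{equation}\label{eq:Nk}
\{|I|>2^k\}\ \subseteq\ \cN_k\quad\text{for all $k$}\;,\qquad\cN_k\ \subseteq\ \{|I|\geq2^k\}\quad\text{for $k\leq k_{\max}$}\;.
\end{equation}

\paragraph{Transition kernel.} From $x$, the kernel $\pi_{\NUTS}$ draws $v\sim\gamma$, selects $I$, and moves to $x(i)$, where $i\in I$ has probability proportional to $e^{-H(z(i))}$. A transition uses between $|I|-1$ and $2|I|$ gradient evaluations.

\subsection{Main Result: A Phase Transition for NUTS}

We fix a sequence of targets of growing dimension $d$, with potentials
\begin{equation}\label{eq:target}
U(x)\ =\ \frac12\sum_{j=1}^d\omega_j^2x_j^2\ +\ \Psi(x)\;,\qquad0<\omega_1\leq\dots\leq\omega_d\;,\qquad\kappa=\omega_d^2/\omega_1^2\;.
\end{equation}
NUTS commutes with rotations, so diagonalizing the quadratic part loses no generality. The frequencies belong to one of two families.
\begin{description}
\item[Power law with exponent $\alpha>0$.] They are the first $d$ terms of a fixed sequence for which $j^{-\alpha}\omega_j$ has a positive finite limit. If $1/2<\alpha\leq1$, we require $\omega_j=j^\alpha$.
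\item[Lattice of dimension $D$.] They are the $d=(N-1)^D$ numbers $2N\bigl(\sum_{i\leq D}\sin^2(\pi k_i/2N)\bigr)^{1/2}$ with $k\in\{1,\dots,N-1\}^D$. This is the free field on the unit cube with mesh $1/N$ and zero boundary values. Here we set $\alpha=1/D$.
\end{description}
In both families $\omega_j\asymp j^\alpha$, so the trace of the Gaussian covariance stays bounded exactly when $\alpha>1/2$. The perturbation $\Psi\in C^1(\mathbb R^d)$ may depend on $d$. It satisfies one of the following conditions for all $x,y$, with $L$ independent of $d$:
\begin{align}
&\Psi\geq0\;,\quad\Psi(0)\leq L\;,\quad|\nabla\Psi(x)-\nabla\Psi(y)|\leq L|x-y|\;,\quad x\cdot\nabla\Psi(x)\geq-L(1+|x|)\;;\tag{A}\label{A}\\
&0\leq\Psi\leq L\;,\quad|\nabla\Psi|\leq L\;.\tag{B}\label{B}
\end{align}
The constant $L$ need not be small. Finally, we fix any $0<\ell_0<\ell_1$ and take
\begin{equation}\label{eq:h}
h\ =\ \ell\,\omega_d^{-1}d^{-1/4}\quad\text{with $\ell\in[\ell_0,\ell_1]$}\;,\qquad h\,2^{k_{\max}}\ \geq\ 1\;.
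\end{equation}
This is the usual scaling at which leapfrog energy errors are of order one \cite{BPRSS}. Note that $1/h\asymp\kappa^{1/2}d^{1/4}$. A distribution $\nu$ is \emph{$M$-warm} if $\nu\leq M\mu$.

\begin{theorem}[Main Result]\label{thm:main}
Let $\eps\in(0,1)$. The following statements hold for all sufficiently large $d$ and all $k_{\max}$ as in \eqref{eq:h}. The constants do not depend on $d$, $\ell$ or $k_{\max}$. The exceptional sets may depend on $d$.
\begin{itemize}
\item[(i)] \emph{Dimension-free mixing.} Let $\alpha>1/2$ and assume \eqref{A}. For every $M\geq1$ there is $n\in\mathbb N$ such that, for every $\ell\in[\ell_0,\ell_1]$ and every $M$-warm $\nu$,
\[ \TV\bigl(\nu\pi_{\NUTS}^n,\,\mu\bigr)\ \leq\ \eps\;. \]
\item[(ii)] \emph{Ballistic cost.} If moreover $\alpha>2/3$, there is $C<\infty$ such that, for all $\ell$ outside a set of Lebesgue measure at most $\eps$, these $n$ transitions use at most $C\kappa^{1/2}d^{1/4}$ gradient evaluations with probability at least $1-\eps$.
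\item[(iii)] \emph{Diffusive phase.} Consider a power law with $\alpha<1/2$ or a lattice with $D\geq2$, and assume \eqref{B}. There are constants $M,c>0$ and an $M$-warm $\nu$ such that, for all $\ell$ outside a set of measure at most $\eps$,
\[ \TV\bigl(\nu\pi_{\NUTS}^n,\,\mu\bigr)\ \geq\ 1/2\qquad\text{for all $n\leq c\kappa$}\;. \]
With probability at least $1-\eps$, each of the first $\lfloor c\kappa\rfloor$ transitions uses at least $c\,d^{1/4}$ gradient evaluations.
\end{itemize}
\end{theorem}

\begin{remark}[Examples]
Parts (i) and (ii) cover finite difference discretizations of the path measures
\[ \exp\Bigl(-\int_0^1\bigl(\tfrac12\varphi'(s)^2+V(\varphi(s))\bigr)\,ds\Bigr)\,d\varphi\;,\qquad\varphi(0)=\varphi(1)=0\;, \]
where $V\geq0$, $V''$ is bounded and $yV'(y)$ is bounded below. The coordinates are the values $N^{-1/2}\varphi(i/N)$. Double wells are allowed, so the target can be multimodal. By Weyl's law, spectral truncations of the Mat\'ern priors with covariance $(1-\Delta)^{-s}$ on a smooth bounded domain in $\mathbb R^D$ are covered for $s>D$. For these, \eqref{A} permits Gaussian, logistic and Student likelihoods for finitely many bounded linear observations.
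\end{remark}

\begin{remark}[Initialization and cap]
In (i) and (ii), one may start from a draw of the Gaussian part of \eqref{eq:target}. Conditioning this draw on a large ball changes it little in total variation and makes it warm, uniformly in $d$. If the cap is chosen so that $h2^{k_{\max}}$ stays bounded, then (i) alone gives the cost $O(\kappa^{1/2}d^{1/4})$ for every $\alpha>1/2$ and every $\ell$. Part (ii) shows that, for $\alpha>2/3$, the U-turn criterion finds this scale without help from the cap.
\end{remark}

\begin{remark}[Worse conditioning can be cheaper]
For $\omega_j=j^\alpha$ and $\Psi=0$, the warm-start cost at most step sizes is at least of order $d^{2\alpha+1/4}$ if $\alpha<1/2$, and at most of order $d^{\alpha+1/4}$ if $\alpha>2/3$. A partial preconditioning that lowers $\alpha$ from $0.7$ to $0.45$ thus improves the condition number and raises the cost from $d^{0.95}$ to at least $d^{1.15}$. The loss comes from the stopping rule, since tuned HMC is ballistic on every Gaussian \cite{AGS}. Methods that are given the Gaussian part and precondition with it exactly can be cheaper than either \cite{BPSS,HSV,BE}. NUTS as defined here receives only $U$ and $\nabla U$.
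\end{remark}

\subsection{Discussion of Theorem \ref{thm:main}}

\paragraph{Origin of the threshold.} For $\Psi=0$ and the exact flow, the statistics \eqref{eq:uturn} of an orbit of duration $t$ have mean $\sum_j\sin(\omega_jt)/\omega_j$, see \cite[Theorem 3]{O}. For $\omega_j=j^\alpha$ and $1/\omega_d\ll t\ll1$, two contributions compete. The modes with $\omega_jt\lesssim1$, which have not yet turned, contribute order $t^{1-1/\alpha}$. The upper edge of the spectrum contributes an oscillation of amplitude $d^{1-2\alpha}/t$. The ratio of the two is $(\omega_dt)^{2-1/\alpha}$, which grows with $t$ exactly when $\alpha>1/2$. On the planar lattice the two have the same order, and the oscillation has the larger constant.

\paragraph{Concentration, scale by scale.} At duration $t$, about $t^{-1/\alpha}$ modes contribute to the statistics. A U-turn therefore has probability exponentially small in this number. This bound is summable over all scales between $h$ and a small constant. The nonlinear force is a small perturbation at each of these scales, because its effect on the position is damped in the high modes.

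\paragraph{Why orbits end.} For durations of order one and beyond, we replace concentration by recurrence. Along a subsequence, the flow converges to a stationary process in $\ell^2$. This process returns near its starting point with positive frequency, and on each return its distance to that point decreases. A square-integrability bound then shows that the doubling procedure detects such a decrease at almost every step size.

\paragraph{Comparison to Uniform HMC.} Following \cite{BO}, we compare NUTS to a chain with state-independent path lengths, which we analyze by a contractive coupling and a one-shot coupling. Here the comparison is made between Dirichlet forms, so it requires no knowledge of where the orbit ends. The couplings yield accuracy $d^{-c}$ after $O(\log d)$ steps. The spectral theorem converts this into a variance inequality for bounded functions without the logarithm.

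\subsection{Open Problems}

\paragraph{Near the threshold.} The theorem does not treat the power law with $\alpha=1/2$. For $1/2<\alpha\leq2/3$, the square-integrability bound used to show that orbits end is unavailable, and our gradient bound needs a cap.

\begin{problem}
Does Theorem \ref{thm:main}(ii) hold for all $\alpha>1/2$, and what is the cost at $\alpha=1/2$?
\end{problem}

\paragraph{Nonlinear springs.} Our perturbation is of lower order than the quadratic part. This excludes chains with a non-quadratic interaction between neighboring sites.

\begin{problem}
Is NUTS ballistic for one-dimensional chains with a general smooth, uniformly convex nearest-neighbor interaction?
\end{problem}

\subsection{Paper Outline}

Section \ref{sec:leapfrog} controls leapfrog orbits and their energy. Section \ref{sec:uturn} locates the U-turns in both phases. Section \ref{sec:unif} proves the variance inequality for Uniform HMC, and Section \ref{sec:proof} proves Theorem \ref{thm:main}.

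Throughout, $c$ and $C$ denote positive constants that may change from line to line and do not depend on $d$, $\ell$ or $k_{\max}$. Terms $o(1)$ vanish as $d\to\infty$, uniformly in $\ell$, $k_{\max}$ and test functions with values in $[0,1]$. We take $d$ large, so that in particular $\omega_dh\leq1\leq\omega_d$. We write $k(T)=\max\{k:2^kh\leq T\}$.

\section{Leapfrog orbits in function space}\label{sec:leapfrog}

\subsection{The linear flow and its perturbation}

Define
\[ \theta_j=2\arcsin(\omega_jh/2)\;,\qquad\hw_j=h^{-1}\sin\theta_j=\omega_j(1-\omega_j^2h^2/4)^{1/2}\;. \]
Both $\theta_j/(h\omega_j)$ and $\hw_j/\omega_j$ equal $1+O(d^{-1/2})$. Let $\hO=\diag(\hw_j)$, $\sC_n=\diag(\cos n\theta_j)$ and $\sS_n=\diag(\hw_j^{-1}\sin n\theta_j)$. The $j$-th entry of $\sS_n$ has modulus at most $\min(|n|h,\hw_j^{-1})$.

For $\Psi=0$, a leapfrog step rotates each pair $(\hw_jx_j,v_j)$ by the angle $\theta_j$. We denote this linear orbit by $(\bar x(n),\bar v(n))$, so that $\bar x(n)=\sC_nx+\sS_nv$. A general step is a linear step placed between two velocity kicks $-\frac h2\nabla\Psi$. Hence, for $n\geq1$, with $c_0=1/2$ and $c_i=1$ otherwise,
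\begin{gather}
x(n)\ =\ \sC_nx+\sS_nv-h\sum_{i=0}^{n-1}c_i\,\sS_{n-i}\nabla\Psi(x(i))\;,\label{eq:duhamel}\\
\bigl|\hO(x(n)-\bar x(n))\bigr|+|v(n)-\bar v(n)|\ \leq\ 2nh\max_{0\leq i\leq n}|\nabla\Psi(x(i))|\;.\label{eq:perturb}
\end{gather}
Negative times are handled by flipping $v$. The linear flow preserves the norm $\|z\|=(|x|^2+|\hO^{-1}v|^2)^{1/2}$. Condition \eqref{A} implies $|\nabla\Psi(0)|^2\leq2L\Psi(0)$, and thus $|\nabla\Psi(x)|\leq C(1+|x|)$. Under \eqref{A}, Gronwall's inequality applied to \eqref{eq:duhamel} therefore gives
\begin{equation}\label{eq:gronwall}
\max_{|n|h\leq T}\bigl(|x(n)|+|\nabla\Psi(x(n))|\bigr)\ \leq\ C_T(1+\|z\|)\;.
\end{equation}

\subsection{The modified energy}

Put $\hH(x,v)=\frac12|\hO x|^2+\Psi(x)+\frac12|v|^2$. Up to an additive constant, $H-\hH$ equals
\[ R(x)\ =\ \sum\nolimits_jr_j(\hw_j^2x_j^2-1)\;,\qquad r_j=\tfrac12(\omega_j^2/\hw_j^2-1)=O(d^{-1/2})\;. \]
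We use three laws for the initial point $z$. Under $\PP$, it has law $\mu\otimes\gamma\propto e^{-H}$. Under $\hP$, it has law $\hat\mu\otimes\gamma\propto e^{-\hH}$. Under $\PP_0$, the variables $\hw_jx_j$ and $v_j$ are independent standard normal. The last law is invariant under the linear flow. If $\alpha>1/2$, then $\EE_0\,e^{c\|z\|^2}\leq C$.

\begin{lemma}\label{lem:laws}
Assume either \eqref{B}, or \eqref{A} and $\alpha>1/2$. Then $\hP\leq C\,\PP_0$, $\hE\,e^{2|R|}\leq C$, and $d\PP/d\hP=e^{-R}/Z$ with $c\leq Z\leq C$. In particular, every event $E$ satisfies $\PP(E)\leq C\,\hP(E)^{1/2}$ and $\hP(E)\leq C\,\PP(E)^{1/2}$.
\end{lemma}

\begin{proof}
In both cases $\EE_0\Psi\leq C$, so $\EE_0e^{-\Psi}\geq c$ by Jensen's inequality. As $\Psi\geq0$, the first claim follows. Since $\sum_jr_j^2\leq C$ and $\max_jr_j\to0$, we have $\EE_0e^{\pm2R}\leq C$, which gives the second. The third follows from $(\hE e^R)^{-1}\leq Z=\hE e^{-R}$. The last two are the Cauchy--Schwarz inequality.
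\end{proof}

The next lemma shows that $R$ accounts for almost the entire energy error. It needs no third derivative of $\Psi$.

\begin{lemma}\label{lem:energy}
Assume \eqref{A} and $\alpha>1/2$. For $T>0$, let $G_T$ be the event that $|\hH(z(n))-\hH(z)|\leq d^{-1/8}$ for all $|n|h\leq T$. Then $\hP(G_T^c)\leq C_Td^{-1/8}$. For these $n$ and all $\phi\geq0$,
\begin{equation}\label{eq:domination}
\hE\bigl[\phi(z(n))\,\ind_{G_T}\bigr]\ \leq\ \exp(d^{-1/8})\ \hE\,\phi(z)\;.
\end{equation}
Consequently, under $\hP$, the laws of $z(n)$ and $z$ are at total variation distance $o(1)$.
\end{lemma}

\begin{proof}
By volume preservation, for every $\eta\geq0$,
\begin{equation}\label{eq:volume}
\hE\bigl[\phi(z(n))\,;\ |\hH(z(n))-\hH(z)|\leq\eta\bigr]\ \leq\ e^\eta\,\hE\,\phi(z)\;.
\end{equation}
It thus suffices to bound $\hP(G_T^c)$. The linear step preserves the quadratic part of $\hH$. Expanding the two kicks gives
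\[ \hH(z(1))-\hH(z)\ =\ q(x,x(1))+B(x(1))-B(x)\;, \]
where
\[ q(x,y)=\Psi(y)-\Psi(x)-\tfrac12\bigl(\nabla\Psi(x)+\nabla\Psi(y)\bigr)\cdot(y-x)\;,\quad B(x)=\frac{h^2}4\sum_j\omega_j^2x_j\partial_j\Psi(x)+\frac{h^2}8|\nabla\Psi(x)|^2\;. \]
The terms $B$ telescope, and $|B(x)|\leq Cd^{-1/2}(1+|x|^2)$.

Under $\PP_0$, the midpoint $y=(x+\bar x(1))/2$ and the increment $w=\bar x(1)-x$ are independent centered Gaussian vectors. The covariance of $w$ is at most $2h^2$ times the identity. The function $w\mapsto q(y-w/2,y+w/2)$ is odd, and its gradient has norm at most $L|w|$. The Gaussian Poincar\'e inequality, applied given $y$, yields $\EE_0\,q(x,\bar x(1))^2\leq Ch^4d$. Furthermore, $x(1)-\bar x(1)=-\frac{h^2}2\nabla\Psi(x)$ and $|\nabla_yq(x,y)|\leq L|y-x|$. Together with $\hP\leq C\,\PP_0$, this gives
\[ \hE\,|q(x,x(1))|\ \leq\ Ch^2d^{1/2}\;. \]
Let $\sigma$ be the first $n\geq1$ with $|\hH(z(n))-\hH(z)|>d^{-1/8}$. Apply \eqref{eq:volume} to each $q(x(n),x(n+1))$ on the event $\{n<\sigma\}$, and bound $B$ using \eqref{eq:gronwall}. We obtain
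\[ d^{-1/8}\,\hP(\sigma h\leq T)\ \leq\ C_T\bigl(hd^{1/2}+d^{-1/2}\bigr)\ \leq\ C_Td^{-1/4}\;, \]
because $hd^{1/2}\asymp d^{1/4-\alpha}$. Negative times are symmetric.
\end{proof}

\section{The U-turn property across scales}\label{sec:uturn}

\subsection{The mean U-turn statistic}

For the linear flow under $\PP_0$, both statistics \eqref{eq:uturn} have mean
\[ u(n)\ =\ \sum\nolimits_j\hw_j^{-1}\sin n\theta_j\;,\qquad n=b-a\;. \]
The empirical law of the numbers $\omega_j/\omega_d$ converges weakly to a law $\rho$ on $[0,1]$. For a power law, $\rho(d\lambda)=p\lambda^{p-1}d\lambda$, where here and below $p=1/\alpha$. Write $t=nh$ and $\tau=\omega_dt$. Uniformly for $\tau$ in bounded subsets of $(0,\infty)$,
\begin{equation}\label{eq:bulk}
\frac{u(n)}{td}\ =\ \frac{F(\tau)}\tau+o(1)\;,\qquad F(\tau)=\int\frac{\sin\lambda\tau}\lambda\,\rho(d\lambda)\;.
\end{equation}
This describes the shortest scale. In the trace-class phase, we need a bound at all scales up to order one. Let $m(t)=\min(d,t^{-p})$.

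\begin{lemma}\label{lem:profile}
Let $\alpha>1/2$. There are $c,t_1>0$ such that $u(n)\geq c\,t\,m(t)$ whenever $d$ is large and $0<t=nh\leq t_1$.
\end{lemma}

\begin{proof}
It suffices to show that $\liminf u(n)/(t\,m(t))>0$ along every sequence with $d\to\infty$ and $t\to0$ for which $\tau$ converges in $[0,\infty]$.

\emph{Case 1: $\tau$ has a finite limit.} Since $F(\tau)/\tau\to1$ as $\tau\to0$, by \eqref{eq:bulk} we only need $F>0$ on $(0,\infty)$. For a power law, $F(\tau)=p\int_0^1\lambda^{p-2}\sin(\lambda\tau)\,d\lambda$. This is positive because $\lambda^{p-2}$ is strictly decreasing. For the one-dimensional lattice, $F'$ is the Bessel function $J_0$. Integrating the Mehler--Sonine formula $J_0(\tau)=\frac2\pi\int_1^\infty(y^2-1)^{-1/2}\sin(\tau y)\,dy$ \cite[\S6.13]{W} gives
\[ F(\tau)\ =\ \frac2\pi\int_1^\infty\frac{1-\cos\tau y}{y\sqrt{y^2-1}}\,dy\ >\ 0\;. \]

\emph{Case 2: $\tau\to\infty$.} Fix $A\geq1$ and split $u(n)=u_{\mathrm{lo}}+u_{\mathrm{hi}}$ according to whether $\omega_jt\leq A$. There is $c'>0$ with $t^p\,\#\{j:\omega_jt\leq s\}\to c's^p$ for each $s>0$. Hence
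\[ t^{p-1}u_{\mathrm{lo}}\ \longrightarrow\ c'p\int_0^As^{p-2}\sin s\,ds\;. \]
As $0<p<2$, the integral has a positive limit when $A\to\infty$. It remains to show that $\limsup t^{p-1}|u_{\mathrm{hi}}|$ tends to zero as $A\to\infty$.

If $\alpha>1$, then $|u_{\mathrm{hi}}|\leq C\sum_{\omega_j>A/t}\omega_j^{-1}\leq C(A/t)^{p-1}$, which suffices.

If $\alpha\leq1$, we use the Kusmin--Landau inequality \cite[Theorem 2.1]{GK}: on an interval where $\phi'$ is monotone and $0<\lambda\leq\phi'\leq\pi$, one has $|\sum_je^{i\phi(j)}|\leq C/\lambda$. Take $\phi(j)=n\theta_j$, regarded as a function of a real variable $j$. For $\omega_j=j^\alpha$ and for the lattice, respectively,
\[ \phi'(j)=\frac{\alpha t\,j^{\alpha-1}}{(1-h^2j^{2\alpha}/4)^{1/2}}\;,\qquad\phi'(j)=\frac{\pi t\cos(\pi j/2N)}{(1-N^2h^2\sin^2(\pi j/2N))^{1/2}}\;. \]
The first function has at most two intervals of monotonicity and the second is decreasing. Both are at most $Ct$. The weights $\hw_j^{-1}$ are decreasing. By partial summation, a block $J\leq j<2J$ contributes at most $CJ^{-\alpha}/(tJ^{\alpha-1})=CJ^{1-2\alpha}/t$, where on the lattice we restrict to $j\leq N/2$. Since $\alpha>1/2$, the sum over dyadic $J\geq c(A/t)^p$ is at most $CA^{p-2}t^{1-p}$, as required.

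On the lattice, where $p=1$, the indices $j>N/2$ remain. The last $K=\lceil(N/t)^{1/2}\rceil$ of them contribute at most $CK/N$. On the others $\phi'\geq ctK/N$, so they contribute at most $C/(tK)$. The total is $O(\tau^{-1/2})$ and tends to zero.
\end{proof}

\subsection{No early U-turns in the trace-class phase}

\begin{lemma}\label{lem:early}
Assume \eqref{A} and $\alpha>1/2$. There are $C,t_2>0$ such that $\hP(\cN_{k(T)}^c)\leq CT^3+o(1)$ for each fixed $T\leq t_2$.
\end{lemma}

\begin{proof}
Let $0<t=nh\leq\min(1,t_1)$, $m=m(t)$ and $b_j=\min(t,\hw_j^{-1})$. Because $\alpha>1/2$, we have $\sum_jb_j^2\leq Ct^2m$. Under $\PP_0$,
\[ v\cdot(\bar x(n)-x)\ =\ \sum_j\Bigl(\frac{\sin n\theta_j}{\hw_j}\,v_j^2+\frac{\cos n\theta_j-1}{\hw_j}\,v_j\,\hw_jx_j\Bigr) \]
is a sum of independent variables with subexponential norms at most $Cb_j\leq Ct$. By Bernstein's inequality and Lemma \ref{lem:profile}, it is at least $c\,tm$ with probability $1-Ce^{-cm}$. With probability $1-Ce^{-cm}$, we also have $\sum_jb_j^2v_j^2\leq Ct^2m$ and $\|z\|^2\leq m$. On this event, \eqref{eq:duhamel} and \eqref{eq:gronwall} give
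\[ \bigl|v\cdot(x(n)-\bar x(n))\bigr|\ \leq\ h\sum_{i<n}|\sS_{n-i}v|\,|\nabla\Psi(x(i))|\ \leq\ Ct^2m\;. \]
For $t$ below some constant $t_2\leq1$, we conclude that
\[ \hP\bigl(v\cdot(x(n)-x)<0\bigr)\ \leq\ Ce^{-cm(t)}\;. \]

Apply this to $z(a)$, and to $z(b)$ with its velocity flipped, using \eqref{eq:domination}. A given sub-orbit of $I_{k(T)}$ of duration $t$ then has the U-turn property on $G_1$ with probability at most $Ce^{-cm(t)}\leq Ct^3+Ce^{-cd}$. There are at most $T/t$ such sub-orbits. Summing over the durations $t=h(2^i-1)\leq T$, $i\geq1$, gives
\[ \hP(\cN_{k(T)}^c)\ \leq\ CT^3+Ce^{-cd}/h+\hP(G_1^c)\;.\qedhere \]
\end{proof}

\subsection{U-turns at the widest scale}

\begin{lemma}\label{lem:late}
Assume \eqref{A} and $\alpha>2/3$. Then
\[ \lim_{T\to\infty}\ \limsup_{d\to\infty}\ \int_{\ell_0}^{\ell_1}\PP(\cN_{k(T)})\,d\ell\ =\ 0\;. \]
\end{lemma}

\begin{proof}
Group the modes into bins $\mathcal B_r=\{j\leq d:r\leq\omega_j<r+1\}$, $r=0,1,\dots$, and set
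\[ \delta_J\ =\ \sup_d\ \sum_r\Bigl(\sum_{j\in\mathcal B_r,\,j>J}\omega_j^{-1}\Bigr)^2\;. \]
Then $\delta_0<\infty$ and $\delta_J\to0$. This is clear for $\alpha>1$. For $\omega_j=j^\alpha$ with $\alpha\leq1$, the $r$-th term is $O(r^{2p-4})$, which is summable as $p<3/2$. On the lattice, bins with $r\leq N$ have bounded size. The others have size $O(N^{1/2})$, so they contribute $O(N^{-1/2})$ in total, and nothing unless $N>J$. We will use twice the elementary bound
\begin{equation}\label{eq:sieve}
\sum_{j,j'}\frac{|y_j||y_{j'}|}{(1+|\omega_j-\omega_{j'}|)^2}\ \leq\ C\sum_r\Bigl(\sum_{j\in\mathcal B_r}|y_j|\Bigr)^2\;.
\end{equation}
The events $\cN_k$ decrease with $k$. It therefore suffices to show that every sequence of dimensions has a subsequence along which the assertion holds.

\emph{Step 1: a stationary limit.} Let $Z(t)=(X(t),V(t))$ be the exact Hamiltonian flow started from $z\sim\mu\otimes\gamma$. It is stationary and satisfies the continuous analogues of \eqref{eq:duhamel}--\eqref{eq:gronwall}. As in Lemma \ref{lem:laws}, $\mu$ has a uniformly bounded density with respect to the Gaussian part of \eqref{eq:target}. Hence $\omega_jX_j$, $V_j$ and $\|Z\|$ have bounded fourth moments. Define
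\[ W_J(t)\ =\ \sum_{j\leq J}V_j(t)\bigl(X_j(t)-X_j(0)\bigr)\;. \]
We claim that, for all $0\leq J<J'$ and all $s\in\mathbb R$,
\begin{equation}\label{eq:L2}
\EE\int_s^{s+1}|W_{J'}(t)-W_J(t)|^2\,dt\ \leq\ C\delta_J\;.
\end{equation}
Let sums run over $J<j\leq J'$. The term $\sum V_j(t)X_j(t)$ has second moment $\sum\EE X_j^2\leq C\delta_J$. For the other term, we restart the flow at time $s$ and write, for $t\in[s,s+1]$,
\[ V_j(t)=\operatorname{Re}(a_je^{i\omega_jt})+\zeta_j(t)\;,\qquad|a_j|^2=V_j(s)^2+\omega_j^2X_j(s)^2\;,\qquad|\zeta(t)|\leq C(1+\|Z(s)\|)\;. \]
By Cauchy--Schwarz, $\sum\zeta_j(t)X_j(0)$ has second moment at most $C\delta_J$. If we majorize the indicator of $[s,s+1]$ by a smooth bump, the integral of $|\sum a_jX_j(0)e^{i\omega_jt}|^2$ is bounded by a constant times the left side of \eqref{eq:sieve} with $y_j=a_jX_j(0)$. Since $\EE|y_j|^2\leq C\omega_j^{-2}$, Minkowski's inequality proves \eqref{eq:L2}.

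For fixed $j$, the processes $(X_j,V_j)$ and their derivatives have bounded second moments, so their laws are tight. Pass to a subsequence along which all coordinates converge jointly in law, locally uniformly in time. The limit $(X^*,V^*)$ is stationary, $\dot X^*_j=V^*_j$, and $V_1^*(0)$ is standard normal. Let $z_{>J}$ denote the coordinates of $z$ beyond $J$. The analogues of \eqref{eq:perturb} and \eqref{eq:gronwall} give
\begin{equation}\label{eq:high}
\sup_{|t|\leq T}|X_{>J}(t)|\ \leq\ \eta_J\ :=\ C_T\bigl(\|z_{>J}\|+J^{-\alpha}(1+\|z\|)\bigr)\;,
\end{equation}
and $\sup_d\EE\eta_J^2\to0$ as $J\to\infty$. Thus $X^*$ has continuous paths in $\ell^2$. The bound \eqref{eq:L2} passes to the limiting processes $W^*_J$. These converge in mean square on bounded intervals to a process $W^*$ with $\sup_s\EE\int_s^{s+1}|W^*|^2<\infty$. Integrating in time gives
\begin{equation}\label{eq:primitive}
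\int_0^tW^*(s)\,ds\ =\ \tfrac12|X^*(t)-X^*(0)|^2\;.
\end{equation}

\emph{Step 2: recurrence.} We show that almost surely, for almost every $\vartheta\in[\ell_0,2\ell_1]$, there is $k\geq0$ with $W^*(2^k\vartheta)<0$.

Let $r=\max_{-1\leq s\leq0}|X^*(s)-X^*(0)|$, which is positive almost surely. Apply Birkhoff's theorem to the sets of a countable base of $C([-1,0];\ell^2)$. Almost surely, each such set containing the initial segment of $X^*$ is visited by the shifted segments with a positive asymptotic frequency. So there is a set of times $t$ with positive asymptotic density on which
\[ \max_{-1\leq s\leq0}|X^*(t+s)-X^*(s)|\ <\ r/4\;. \]
For each such $t$, the distance to $X^*(0)$ falls from above $3r/4$ to below $r/4$ within $[t-1,t]$. By \eqref{eq:primitive}, the negative part of $W^*$ has integral at least $r^2/4$ over this interval. Put $w_k(\vartheta)=\max(0,-W^*(2^k\vartheta))$. It follows that there is a random variable $\chi>0$ such that, almost surely,
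\[ \liminf_{k\to\infty}\int_a^bw_k(\vartheta)\,d\vartheta\ \geq\ \chi\,(b-a)\qquad\text{for all $0<a<b$}\;. \]
By Step 1, the sequence $(w_k)$ is bounded in $L^2$ of the product of the probability space with $[\ell_0,2\ell_1]$. Let $w$ be a weak limit point. Testing against product sets and using Fatou's lemma gives $w\geq\chi>0$ almost everywhere. But $w$ vanishes on the set where all $w_k$ vanish. This set is therefore null.

\emph{Step 3: from the flow to the leapfrog orbit.} Let $\ell$ be uniform on $[\ell_0,\ell_1]$ and independent of $z$. Choose $k_d$ with $2^{k_d}\omega_d^{-1}d^{-1/4}\in[1,2)$, and pass to a subsequence along which this number converges to some $s_0$. For fixed $k\geq0$, put $n_k=2^{k_d+k}-1$, so that $n_kh\to2^ks_0\ell$. We claim that
\begin{equation}\label{eq:conv}
v(n_k)\cdot\bigl(x(n_k)-x\bigr)\ \longrightarrow\ W^*(2^ks_0\ell)\quad\text{in law, jointly over any finite set of $k$}\;.
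\end{equation}
Fix $T$ larger than all the times involved, and split the scalar product at coordinate $J$.

Consider first the coordinates $j\leq J$, and take $J'>J$. The bound \eqref{eq:high} also holds for the leapfrog orbit. In both systems, set the coordinates beyond $J'$ to zero in the argument of $\nabla\Psi$. By \eqref{eq:duhamel}, its continuous analogue and Gronwall's inequality, this changes the first $J'$ positions and velocities by at most $C_T\eta_{J'}$, with $C_T$ independent of $J'$. What remains is a differential equation of fixed dimension with bounded Lipschitz constant, together with its leapfrog discretization. The two agree as $h\to0$. Letting $d\to\infty$ and then $J'\to\infty$, we see that the sum over $j\leq J$ converges in law to $W_J^*(2^ks_0\ell)$, jointly in $k$.

It remains to show that the sum over $j>J$ tends to zero in probability as $d\to\infty$ and then $J\to\infty$. By \eqref{eq:perturb}, it differs from the same sum for the linear flow by at most $C_T(1+\|z\|)\eta_J$. By Lemma \ref{lem:laws}, we may work under $\PP_0$. Given $\ell$, the linear sum has variance at most $C\delta_J$ and mean
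\[ \sum_{j>J}\omega_j^{-1}\sin n_k\theta_j\ +\ O(d^{1/2-\alpha})\;. \]
The derivative of $n_k\theta_j$ in $\ell$ is $(n_kh/\ell)\,\omega_j(1-\omega_j^2h^2/4)^{-1/2}$. So on $[\ell_0/2,2\ell_1]$, the phase $n_k(\theta_j-\theta_{j'})$ has first derivative of modulus at least $c|\omega_j-\omega_{j'}|$. Its next two derivatives have modulus at most $C_k|\omega_j-\omega_{j'}|$. Two integrations by parts against a smooth bump in $\ell$, followed by \eqref{eq:sieve}, bound the mean square of the last sum by $C_k\delta_J$. This proves \eqref{eq:conv}.

\emph{Step 4: conclusion.} Let $E_K$ be the set of initial points for which the left side of \eqref{eq:conv} is nonnegative for all $k\leq K$. By Steps 2 and 3, the average of $\PP(z\in E_K)$ over $\ell$ tends to zero as $d\to\infty$ and then $K\to\infty$. Put $a=\min I_{k_d+K}$. The sets $\{a,\dots,a+n_k\}$, $k\leq K$, are sub-orbits of $I_{k_d+K}$, so $\cN_{k_d+K}$ implies $z(a)\in E_K$. Lemmas \ref{lem:laws} and \ref{lem:energy} give
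\[ \PP(\cN_{k_d+K})\ \leq\ C\,\hP\bigl(z(a)\in E_K\bigr)^{1/2}\ \leq\ C\,\PP(z\in E_K)^{1/4}+o(1)\;, \]
with $C$ independent of $K$. As $k(T)\geq k_d+K$ for $T\geq2^{K+1}\ell_1$, the lemma follows.
\end{proof}

\subsection{Early U-turns beyond the threshold}

\begin{lemma}\label{lem:negative}
For a power law with $\alpha<1/2$ or a lattice with $D\geq2$, almost every $\vartheta>0$ satisfies $F(2^k\vartheta)<0$ for some $k\geq0$.
\end{lemma}

\begin{proof}
We show that, for some exponent $\beta$, the function $\tau^\beta F(\tau)$ differs by a term vanishing as $\tau\to\infty$ from a trigonometric polynomial that takes a negative value. By almost periodicity, $\{F<0\}$ then fills at least a fixed proportion of every sufficiently long and distant interval. So in every fixed interval of $\vartheta$, at least this proportion satisfies $F(2^k\vartheta)<0$ once $k$ is large. The exceptional set has no Lebesgue density point and is null.

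For a power law with $p>2$, integration by parts and the Riemann--Lebesgue lemma give $\tau F(\tau)+p\cos\tau\to0$.

For a lattice, $F(\tau)=2\sqrt D\,G(\tau/2\sqrt D)$, where
\[ G(s)=\frac1{(2\pi)^D}\int_{(\mathbb R/2\pi\mathbb Z)^D}\frac{\sin(s\,\omega(\xi))}{\omega(\xi)}\,d\xi\;,\qquad\omega(\xi)=2\Bigl(\sum_i\sin^2(\xi_i/2)\Bigr)^{1/2}\;. \]
Cut out a neighborhood of the origin with a smooth partition of unity. In the variables $2\sin(\xi_i/2)$ and polar coordinates, it contributes $\int_0^\infty r^{D-2}b(r)\sin(rs)\,dr$ with $b$ smooth and compactly supported. This is $O(s^{1-D})$, and for $D=2$ it equals $(2\pi s)^{-1}+O(s^{-2})$.

Away from the origin, $\omega$ is smooth and its critical points lie in $\{0,\pi\}^D$. At a point with $m$ coordinates equal to $\pi$, we have $\omega=2\sqrt m$, and the Hessian is $\omega^{-1}\diag(\cos\xi_i)$. By stationary phase, $(2\pi s)^{D/2}G(s)$ differs by a vanishing term from
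\[ \ind_{\{D=2\}}\ +\ \sum_{m=1}^D\binom Dm(2\sqrt m)^{D/2-1}\sin\Bigl(2\sqrt m\,s+\frac\pi4(D-2m)\Bigr)\;. \]
For $D\geq3$, this is a nonzero trigonometric polynomial of mean zero. For $D=2$, it equals $1+2\sin2s-\cos(2\sqrt2\,s)$, which is negative at $s=3\pi/4$.
\end{proof}

The next lemma uses the concentration argument of \cite{BO,O}.

\begin{lemma}\label{lem:short}
In the setting of Lemma \ref{lem:negative}, assume \eqref{B} and let $\eps>0$. There are $c,C>0$ such that, for large $d$ and all $\ell$ outside a set of measure at most $\eps$,
\[ \PP\bigl(c\,d^{1/4}\leq|I|\leq Cd^{1/4}\bigr)\ \geq\ 1-Ce^{-cd}\;. \]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:negative}, there are $K$ and $\delta>0$ such that $\min_{0\leq k\leq K}F(2^k\vartheta)\leq-2\delta$ for all $\vartheta\in[\ell_0,2\ell_1]$ outside a set of measure at most $\eps$. Take $\vartheta=s_d\ell$, where $s_d\in[1,2)$ is a power of two times $d^{-1/4}$. Since $F$ is Lipschitz, for all $\ell$ outside a set of measure at most $\eps$ there is a level $k$ with
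\[ \omega_dh2^k\leq\tau^*:=1+2^{K+1}\ell_1\;,\qquad F\bigl(\omega_dh(2^k-1)\bigr)\leq-\delta\;. \]

Consider indices $a<b$ of modulus at most $\tau^*/(\omega_dh)$, and let $t=(b-a)h$. For the linear flow under $\PP_0$, each statistic \eqref{eq:uturn} is a sum of $d$ independent terms with subexponential norms at most $Ct$. For any fixed $\eta>0$, it lies within $\eta td$ of $u(b-a)$ with probability $1-Ce^{-cd}$. With probability $1-Ce^{-cd}$, we also have $|\hO x|^2+|v|^2\leq4d$. Then the velocities and difference quotients $h^{-1}(\bar x(i+1)-\bar x(i))$ of the linear orbit are $O(d^{1/2})$. By \eqref{eq:perturb} and \eqref{B}, those of the true orbit differ from them by $O(1)$. The perturbation therefore changes the statistics by only $O(td^{1/2})$.

Take a union bound over the $O(d^{1/2})$ pairs, and use Lemma \ref{lem:laws} and \eqref{eq:bulk}. With $\PP$-probability $1-Ce^{-cd}$, all these statistics lie within $2\eta td$ of $td\,F(\tau)/\tau$. For small $\eta$, the orbit $I_k$ then has the U-turn property. No pair with $\tau\leq1$ has it, because $F(\tau)/\tau\geq5/6$ there. Now \eqref{eq:Nk} gives $(2\omega_dh)^{-1}\leq|I|\leq\tau^*/(\omega_dh)$.
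\end{proof}

\section{Mixing of Uniform HMC}\label{sec:unif}

In this section we assume \eqref{A} and $\alpha>1/2$. Uniform HMC, as defined in \cite{BO}, moves from $x$ to $x(\iota)$ with $v\sim\gamma$ and $\iota$ uniform on $I_k$. We first study a variant that is convenient for couplings. Fix a small $t_*\in(0,1]$ with $Lt_*^2\leq1$, and put $n_*=\lfloor t_*/h\rfloor$. Let $\pi_{\mathrm U}$ move from $x$ to $x(n)$, where $n=1$ with probability $1/2$ and $n$ is uniform on $\{1,\dots,n_*\}$ otherwise. Since $\theta_j\leq\pi/3$, there is an absolute constant $c>0$ such that
\begin{equation}\label{eq:sin2}
\EE\sin^2n\theta_j\ \geq\ c\,\min(1,\omega_j^2t_*^2)\;.
\end{equation}
In \eqref{eq:sin2} and in the next proof, $\EE$ averages over the randomness of the transitions.

\begin{lemma}\label{lem:coupling}
If $t_*$ is a sufficiently small constant, there is an integer $\mathfrak H\leq C\log d$ with
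\[ \iint\TV\bigl(\pi_{\mathrm U}^{\mathfrak H}(x,\cdot),\,\pi_{\mathrm U}^{\mathfrak H}(y,\cdot)\bigr)\,\hat\mu(dx)\,\hat\mu(dy)\ \leq\ C/d\;. \]
\end{lemma}

The velocity shift in Step 2 below adapts the couplings of \cite{BEZ,BE}. Step 3 is the weak Harris argument of Hairer, Mattingly and Scheutzow \cite{HMS}, written out to show that its constants do not depend on $d$.

\begin{proof}
\emph{Step 1: drift.} Put $|x|_*^2=\sum_j\min(1,\omega_j^2t_*^2)x_j^2$, so that $t_*|x|\leq C|x|_*$. Until $t_*$ is fixed, constants are independent of it. First let $v=0$ and $t=nh$. By \eqref{eq:duhamel} and \eqref{eq:gronwall},
\[ \max_{i\leq n}|x(i)-x|\ \leq\ C|x|_*+Ct_*^2(1+|x|)\;. \]
The $j$-th entry of the diagonal matrix $h\sum_{i<n}c_i\sS_{n-i}\sC_n$ is $t^2/2+O(t_*^2\min(1,\omega_j^2t_*^2))$. Replace $\nabla\Psi(x(i))$ by $\nabla\Psi(x)$ in \eqref{eq:duhamel} and expand the square. These two estimates give
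\[ |x(n)|^2\ \leq\ |\sC_nx|^2-t^2\,x\cdot\nabla\Psi(x)+Ct_*^2(1+|x|)\bigl(|x|_*+t_*^2(1+|x|)\bigr)\;. \]
By \eqref{eq:sin2} and the last condition in \eqref{A},
\[ \EE|x(n)|^2\ \leq\ |x|^2-(c-Ct_*)|x|_*^2+C(1+|x|)\;. \]
Restoring $v$ changes $x(n)$ by at most $2|\hO^{-1}v|$, which has a bounded second moment since $\alpha>1/2$. Let $\mathcal V(x)=|x|^2$. For each sufficiently small $t_*$, we obtain $\pi_{\mathrm U}\mathcal V\leq(1-a)\mathcal V+C'$, with $a,C'>0$ independent of $d$.

\emph{Step 2: shifted velocities.} Start two copies at $x$ and $y=x+\Delta$, and use the same $n$. Give the first copy the velocity $v$, and the second the velocity $v+\xi$ with $\xi=-t_*^{-2}\sS_n\sC_n\Delta$. Then $|\xi|\leq|\Delta|/t_*$. By \eqref{eq:duhamel}, the two orbits stay within distance $4|\Delta|$, and their final difference $\Delta'$ satisfies
\[ \bigl|\Delta'-(1-t_*^{-2}\sS_n^2)\,\sC_n\Delta\bigr|\ \leq\ 2Lt_*^2|\Delta|\;. \]
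Each diagonal entry of $(1-t_*^{-2}\sS_n^2)\sC_n$ has mean square at most $1-c$, with $c$ absolute. For $\omega_jt_*\geq1$ this follows from \eqref{eq:sin2}. For $\omega_jt_*<1$ it follows because the entry of $\sS_n$ is at least $ct_*$ when $n\geq n_*/2$. We now fix $t_*$ so small that Step 1 applies and $\EE|\Delta'|^2\leq(1-c)^2|\Delta|^2$.

Iterating gives a chain $Y_k\sim\pi_{\mathrm U}^k(x,\cdot)$ and a shifted process $\widetilde Y_k$ with $\EE|Y_k-\widetilde Y_k|^2\leq(1-c)^{2k}|x-y|^2$. Each shift is determined before the corresponding velocity is drawn. By the chain rule, the relative entropy of the law of $\widetilde Y_k$ with respect to $\pi_{\mathrm U}^k(y,\cdot)$ is at most half the expected sum of the squared shifts. This is at most $C|x-y|^2$, uniformly in $k$. By the inequalities of Pinsker and of Bretagnolle and Huber, the total variation distance between these laws is at most
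\begin{equation}\label{eq:shiftTV}
\min\bigl(C|x-y|,\ 1-\tfrac12e^{-C|x-y|^2}\bigr)\;.
\end{equation}
Couple $\widetilde Y_k$ maximally with some $Y'_k\sim\pi_{\mathrm U}^k(y,\cdot)$.

\emph{Step 3: contraction.} By Step 1, there is $K$ with $\pi_{\mathrm U}^k\mathcal V\leq\mathcal V/4+K$ for all large $k$. Let $\mathsf d(x,y)=\min(1,|x-y|/\eta)$ and $S=\mathcal V(x)+\mathcal V(y)$. Then $\EE\,\mathsf d(Y_k,Y_k')$ is at most $(1-c)^k|x-y|/\eta$ plus \eqref{eq:shiftTV}. Choose $\eta\leq1$ small and then $k$ large. For some constant $s\in(0,1/2)$, we get
\[ \EE\,\mathsf d(Y_k,Y'_k)\leq\tfrac12\mathsf d(x,y)\quad\text{if $\mathsf d(x,y)<1$}\;,\qquad\EE\,\mathsf d(Y_k,Y'_k)\leq1-s\quad\text{if $S\leq8K$}\;. \]
Put $\beta=s/(4K)$ and $\tilde{\mathsf d}(x,y)=(\mathsf d(x,y)(1+\beta S))^{1/2}$. By Cauchy--Schwarz,
\[ \bigl(\EE\,\tilde{\mathsf d}(Y_k,Y_k')\bigr)^2\ \leq\ \bigl(1+\beta S/4+s/2\bigr)\,\EE\,\mathsf d(Y_k,Y_k')\;. \]
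The ratio of the right side to $\tilde{\mathsf d}(x,y)^2$ is at most $(1+s/2)/2$ if $\mathsf d(x,y)<1$. If $\mathsf d(x,y)=1$, it is at most $1-s^2$ for $S\leq8K$ and at most $(1+s)/(1+2s)$ for $S>8K$. So each block of $k$ steps contracts $\EE\,\tilde{\mathsf d}$ by a constant factor. Since $\hat\mu(\mathcal V)\leq C$, for any fixed $A$, two copies started from $\hat\mu\otimes\hat\mu$ are within distance $d^{-A}$ after $C_A\log d$ steps with probability at least $1-1/d$.

\emph{Step 4: meeting.} Continue with the same $n$ and $v$ in both copies until $n=1$ is drawn. With probability at least $1-2/d$, this takes at most $\log_2d$ steps. Each step at most doubles the distance. When $n=1$, the two new positions are Gaussian with covariance $h^2$ times the identity, and their means are at distance at most $2d^{1-A}$. For large $A$, a maximal coupling makes them equal with probability at least $1-1/d$.
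\end{proof}

For a reversible chain, a Wasserstein contraction yields a spectral gap; see \cite{HSV} for its use in function space. The chain $\pi_{\mathrm U}$ is only approximately reversible. The next proof shows that a polynomially small error suffices when the test functions are bounded.

\begin{lemma}\label{lem:variance}
There is $C$ such that the following holds for each fixed $T\leq t_*$. If $\iota$ is uniform on $I_{k(T)}$, then every measurable $f:\mathbb R^d\to[0,1]$ satisfies
\[ \Var_{\hat\mu}f\ \leq\ CT^{-2}\ \hE\bigl(f(x(\iota))-f(x)\bigr)^2+o(1)\;. \]
\end{lemma}

\begin{proof}
Put $a(n)=\hE(f(x(n))-f(x))^2$, which is even in $n$. Let $\pi_{\mathrm M}$ make the same proposal as $\pi_{\mathrm U}$ and accept it with probability $\min(1,e^{\hH(z)-\hH(z(n))})$. This kernel is reversible with respect to $\hat\mu$. By Lemma \ref{lem:energy}, the stationary chain rejects within $\mathfrak H$ steps with probability at most $C\mathfrak Hd^{-1/8}$. Together with Lemma \ref{lem:coupling}, this gives $\Var_{\hat\mu}(\pi_{\mathrm M}^{\mathfrak H}f)\leq d^{-1/9}$ for large $d$.

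The spectral measure of $f-\hat\mu(f)$ for $\pi_{\mathrm M}$ therefore gives mass at most $(1-g)^{-2\mathfrak H}d^{-1/9}$ to $(1-g,1]$. As $\mathfrak H\leq C\log d$, this is $o(1)$ for a small constant $g>0$. The remaining mass is at most $1/g$ times the Dirichlet form of $\pi_{\mathrm M}$. Hence
\[ \Var_{\hat\mu}f\ \leq\ C\,a(1)+\frac C{n_*}\sum_{n=1}^{n_*}a(n)+o(1)\;. \]

By Lemma \ref{lem:energy}, $\hE(f(x(i+n))-f(x(i)))^2=a(n)+o(1)$ for $|i|h\leq1$. The triangle inequality gives $a(1)\leq2a(n)+2a(n-1)+o(1)$ for $n\leq n_*$, so the term $a(1)$ can be absorbed in the sum. Now let $k=k(T)$ and $r=\lceil n_*/2^{k-1}\rceil\leq C/T$. Splitting $n$ into $r$ nearly equal parts gives
\[ a(n)\ \leq\ r^2\bigl(a(\lfloor n/r\rfloor)+a(\lceil n/r\rceil)\bigr)+o(1)\;. \]
Each value $i\leq2^{k-1}$ appears at most $2r$ times as $n$ ranges over $\{1,\dots,n_*\}$. Therefore
\[ \Var_{\hat\mu}f\ \leq\ Cr^2\,2^{-k}\sum_{i=1}^{2^{k-1}}a(i)+o(1)\;. \]
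Finally, $I_k$ is uniform among the index orbits of size $2^k$ that contain $0$. So $|\iota|=i$ has probability $2(2^k-i)/4^k\geq2^{-k}$ for $1\leq i\leq2^{k-1}$.
\end{proof}

\section{Mixing of NUTS: Proof of Main Result}\label{sec:proof}

Let $(Y_0,Y_1)$ be a NUTS transition with $Y_0\sim\mu$, and let $\cE(f)=\frac12\EE(f(Y_1)-f(Y_0))^2$ be the Dirichlet form. The symmetry behind the following lemma appears in \cite{HG,DGKSV}, and positivity of the kernel was observed in \cite{B}.

\begin{lemma}\label{lem:dirichlet}
The kernel $\pi_{\NUTS}$ is reversible with respect to $\mu$, and every bounded $f$ satisfies $\Var_\mu(\pi_{\NUTS}f)\leq\Var_\mu f-\cE(f)$. For $k\leq k_{\max}$,
\[ \cE(f)\ \geq\ \frac12\,\EE\Bigl[\ind_{\cN_k}\sum_{i\in I_k}p_i\,\bigl(f(x(i))-f(x)\bigr)^2\Bigr]\;,\qquad p_i=\frac{e^{-H(z(i))}}{\sum_{i'\in I_k}e^{-H(z(i'))}}\;. \]
\end{lemma}

\begin{proof}
An index orbit $I\ni0$ is selected exactly when the coins produce $I$, no proper sub-orbit of $I$ has the U-turn property, and the procedure then stops. The first event has probability $1/|I|$. The other two do not depend on which point of the orbit carries the label $0$. Let $O$ be the ordered list of points $(z(i))_{i\in I}$ with the labels removed. Since $\Phi_h$ preserves volume, the place of the initial point in the list has, given $O$, a law proportional to $e^{-H}$. The next state is drawn independently from the same law.

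Thus $Y_0$ and $Y_1$ are conditionally independent and identically distributed given $O$. The kernel is therefore reversible with spectrum in $[0,1]$, which gives the first inequality. Moreover, $\cE(f)=\EE\Var(f(Y_0)\,|\,O)$. On the event $\{|I|\geq2^k\}$, condition also on which sub-orbit of size $2^k$ contains the initial point. This sub-orbit is $I_k$, and the extra conditioning can only decrease the expected variance. This proves the second inequality with $\{|I|\geq2^k\}$ in place of $\cN_k$, and \eqref{eq:Nk} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{(i)} Fix $T\leq\min(t_2,t_*)$, and let $k=k(T)$. Then $k\leq k_{\max}$ by \eqref{eq:h}. Let $\iota$ be uniform on $I_k$, and let $f$ take values in $[0,1]$. Lemmas \ref{lem:laws} and \ref{lem:dirichlet} give
\[ \cE(f)\ \geq\ c\,\hE\Bigl[\ind_{\cN_k}\,e^{-R(x)}\,2^kp_\iota\,\bigl(f(x(\iota))-f(x)\bigr)^2\Bigr]\;. \]
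Let $E$ be the part of $\cN_k\cap G_1$ on which the three quantities
\[ e^{R(x)}\;,\qquad e^{R(x(\iota))}\;,\qquad2^{-k}\sum_{i\in I_k}e^{-R(x(i))} \]
are at most $T^{-3}$. By \eqref{eq:domination} and Lemma \ref{lem:laws}, each has bounded expectation on $G_1$. Markov's inequality and Lemma \ref{lem:early} thus give $\hP(E^c)\leq CT^3+o(1)$. On $E$, we have $e^{-R(x)}2^kp_\iota\geq cT^9$, because $H-\hH-R$ is constant. Hence
\[ \hE\bigl(f(x(\iota))-f(x)\bigr)^2\ \leq\ CT^{-9}\cE(f)+CT^3+o(1)\;. \]
By Cauchy--Schwarz and Lemma \ref{lem:laws}, $(\Var_\mu f)^2\leq C\Var_{\hat\mu}f$. Lemma \ref{lem:variance} now yields
\begin{equation}\label{eq:wpi}
(\Var_\mu f)^2\ \leq\ CT^{-11}\cE(f)+CT+o(1)\;,
\end{equation}
with $C$ independent of $T$.

Let $\delta=(\eps/M)^2$, and choose $T$ with $CT\leq\delta^2/4$. By \eqref{eq:wpi}, there is $g>0$ such that, for large $d$, $\Var_\mu f\geq\delta$ implies $\cE(f)\geq g$. Apply this to $f_n=\pi_{\NUTS}^n(M^{-1}d\nu/d\mu)$, which takes values in $[0,1]$. By Lemma \ref{lem:dirichlet}, $\Var_\mu f_n$ is nonincreasing and drops by at least $g$ in each step while it exceeds $\delta$. So $\Var_\mu f_n\leq\delta$ for $n=\lceil1/g\rceil$. By reversibility, $Mf_n$ is the density of $\nu\pi_{\NUTS}^n$, and therefore $\TV(\nu\pi_{\NUTS}^n,\mu)\leq M\delta^{1/2}=\eps$.

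\emph{(ii)} By Lemma \ref{lem:late} and Markov's inequality, there is $T$ such that $\PP(\cN_{k(T)})\leq\eps/(Mn)$ for large $d$ and all $\ell$ outside a set of measure at most $\eps$. The law of the chain stays $M$-warm. By \eqref{eq:Nk} and a union bound, all $n$ selected orbits satisfy $|I|\leq T/h$ with probability at least $1-\eps$. They then use at most $2nT/h\leq C\kappa^{1/2}d^{1/4}$ gradient evaluations.

\emph{(iii)} Under \eqref{B}, the density of $\mu$ with respect to the Gaussian part of \eqref{eq:target} lies between $e^{-L}$ and $e^L$. Since $\omega_1\asymp1$, there are constants $r$ and $M$ with $\mu(x_1>r)\leq1/4$ and $\mu(x_1\geq r+1)\geq1/M$. Let $\nu$ be $\mu$ conditioned on $\{x_1\geq r+1\}$, and put $f(x)=\min(1,\max(0,x_1-r))$.

Take $\ell$ outside the exceptional set of Lemma \ref{lem:short}. With probability $1-Ce^{-cd}$, every $i\in I$ satisfies $|i|h\leq C/\omega_d$. In that case, \eqref{eq:duhamel} gives
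\[ |x_1(i)-x_1|\ \leq\ C\omega_d^{-1}\bigl(1+|x_1|+|v_1|\bigr)\;. \]
Thus $\cE(f)\leq C/\kappa$. By the spectral theorem and $1-\lambda^n\leq n(1-\lambda)$, the stationary chain satisfies $\EE(f(Y_n)-f(Y_0))^2\leq Cn/\kappa$. It follows that $\nu\pi_{\NUTS}^n(x_1\leq r)\leq CMn/\kappa$. For $n\leq c\kappa$ this is at most $1/4$, whereas $\mu(x_1\leq r)\geq3/4$. This proves the lower bound on the total variation distance.

Finally, apply Lemma \ref{lem:short} to each of the first $\lfloor c\kappa\rfloor$ transitions. The probability that one of them uses fewer than $c\,d^{1/4}$ gradient evaluations is at most $CM\kappa e^{-cd}$, which tends to zero.
\end{proof}

\end{document}
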